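\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\title{The Conservatism of Sequential Convex Programming\\
with Quadratic DC Constraints:\\
Sharp Bounds over All DC Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the choice of a DC (difference of convex functions)
decomposition can speed up sequential convex programming with DC constraints.
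The test problem is the projection of a point onto a set defined by $m$
well-conditioned quadratic inequalities with Hessians of rank at most $r\geq2$,
starting from a nearby feasible point. Full linearization solves it at a linear
rate independent of $m$ and $r$. If only the concave parts are linearized, the
best decomposition needs $\Theta((m\min\{m,r\})^{1/4}\log(1/\varepsilon))$
iterations in the worst case. The lower bound covers every decomposition, smooth
or not, that is fixed before the objective and the right-hand side are known.
The upper bound is attained by a decomposition computed from one semidefinite
program, whereas the spectral decomposition needs
$\Theta(m^{1/2}\log(1/\varepsilon))$ iterations already for $r=2$. For the
relaxed algorithm with equality constraints and a fixed penalty parameter, both
exponents double. We also prove a sharp one-step bound for all
objective-independent convex inner approximations and, for $r=m$ and up to order
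$m/\log m$ iterations, a lower bound for decompositions that vary according to a
prescribed schedule.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $g:\R^n\to\R^m$ have quadratic components. For $a\in\R^n$ and $b\in\R^m$ we
consider the nonconvex problem
\begin{equation}\label{eq:P}
\left\{\begin{array}{cl}
\displaystyle\min_{x\in\R^n} & f(x):=\frac12\norm{x-a}^2\\
\textrm{s.t.} & g(x)\leq b,
\end{array}\right.\tag{P}
\end{equation}
and the problem (P$_=$) in which the constraint is $g(x)=b$. Let $J(x)$ be the
Jacobian of $g$, let $P_i$ be the Hessian of $g_i$, and put
$P(\lambda):=\sum_i\lambda_iP_i$. For $m\geq1$ and $r\geq2$, the class
$\G(m,r)$ consists of all such maps $g$, in any dimension $n$, that satisfy
\begin{itemize}
\item[(A1)] $\rank P_i\leq r$ for $i=1,\dots,m$;
\item[(A2)] $\norm{P(\lambda)}\leq\norm{\lambda}$ for all $\lambda\in\R^m$;
\item[(A3)] $\norm{J(x)^T\lambda}\geq\norm{\lambda}$ for all $x\in\R^n$ and
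$\lambda\in\R^m$.
\end{itemize}
In words, the Jacobian is $1$-Lipschitz and its $m$ singular values are at least
$1$. A triple $(a,b,x^0)$ is \emph{admissible} if the starting point $x^0$ is
feasible and $\norm{x^0-a}\leq1/8$.

These problems are easy. Linearizing $g$ and projecting onto the linearized
constraints reduces the error by a factor of three in every step
(Proposition~\ref{pr:fast}). Any dependence of an iteration count on $m$ or $r$
is therefore due to the method.

We study the two methods analysed by Tran Dinh and Diehl \cite{QD}. The first
writes each $g_i$ as a difference of convex functions and linearizes only the
concave part. The second relaxes the resulting subproblems with an
$L_1$-penalty, so that equality constraints can be treated. The methods are also
known as the convex-concave procedure and its penalty version
\cite{LippBoyd,Smola}. They need no line search, but their subproblems are
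conservative. An example in \cite{QD} shows that the number of iterations
depends on the DC decomposition, and the spectral decomposition is proposed
there for bilinear dynamics and indefinite quadratic constraints. We ask how
much of the conservatism can be removed by a better decomposition.

\subsection{DC programming and the choice of decomposition}
Bomze and Locatelli \cite{BL} studied undominated decompositions of a quadratic
function, of which the spectral decomposition is one. Ahmadi and Hall \cite{AH}
extended this notion to polynomials and computed decompositions of small
curvature by conic programming. Splittings of quadratic constraints are also
discussed in \cite{Merkli} and \cite[Appendix~C]{ParkBoyd}. The criteria in
these works concern one function at a time.

For the DC algorithm (DCA) without DC constraints, worst-case rates and slow
examples are given in \cite{AKZ,GT,RPG}. There the decomposition is part of the
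worst-case instance. In our lower bounds the user may choose it after seeing
$g$.

\subsection{Sequential convex programming and inner approximations}
Local linear convergence of sequential convex programming (SCP) was proved in
\cite{QD10}. For smooth data, the local rate is determined by the reduced
Hessian of the Lagrangian and the part of it that the subproblem neglects; see
Messerer, Baumg\"artner and Diehl \cite{MBD}. Yurtsever and Sra \cite{YS} proved
an $O(1/k)$ bound on a stationarity gap in the presence of DC constraints. That
gap is measured over the feasible set of the subproblem, so it does not detect
how conservative this set is.

The first method of \cite{QD} is an inner approximation method in the sense of
Marks and Wright \cite{MW}. Other examples are the moving balls method
\cite{AST} and convex restrictions of power flow constraints \cite{Lee}. Rates
under the Kurdyka--\L{}ojasiewicz inequality, with constants that depend on the
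instance, are given in \cite{BP,YPL}. We know of no published lower bound in
terms of the number of constraints that holds for all decompositions.

\subsection{Results}
Throughout the paper we put
\[
K:=\sqrt{m\min\{m,r\}}.
\]
Let the decomposition depend on $g$, but not on $(a,b,x^0)$ or on the iteration.
This is the situation in model predictive control, where one model is decomposed
once and used with changing data. Consider the number of iterations needed to
reduce the optimality gap by a factor $\varepsilon\leq1/2$, in the worst case
over $g\in\G(m,r)$ and admissible triples. Up to absolute constants, it equals
$\log(1/\varepsilon)$ times the entry of the following table, where
$\mu\geq1/8$ is the penalty parameter
(Theorems~\ref{th:upper}--\ref{th:spectral}).
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}\hline
Decomposition & Basic method for \eqref{eq:P} & Relaxed method for (P$_=$)\\ \hline
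spectral, any $r\geq2$ & $m^{1/2}$ & $\mu m$\\
best possible & $K^{1/2}$ & $\mu K$\\
best possible, $r=2$ & $m^{1/4}$ & $\mu m^{1/2}$\\ \hline
\end{tabular}
\end{center}
The lower bounds in the last two rows hold for bilinear constraints and allow
nonquadratic and nonsmooth decompositions. The upper bounds are attained by
quadratic decompositions, obtained from a semidefinite program that couples all
the constraints.

Two further results go beyond fixed decompositions. First, no convex subset of
the feasible set that contains the current point and is chosen independently of
the objective can guarantee, in one step, more than a fraction $O(K^{-1/2})$ of
the possible decrease (Theorem~\ref{th:convex}). Second, for $r=m$, the lower
bounds on the rates persist for order $m/\log m$ iterations when the
decomposition changes according to an arbitrary prescribed schedule
(Theorem~\ref{th:schedule}).

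\subsection{Notation and definitions}
The symbol $\norm{\cdot}$ denotes the Euclidean or the spectral norm,
$\norm{\cdot}_q$ the $\ell_q$-norm and $\norm{\cdot}_F$ the Frobenius norm. The
componentwise positive part of a vector is $[\,\cdot\,]_+$, and $\mathbf{1}$ is
the vector of ones. The letters $c$ and $C$ stand for positive absolute
constants. Assumption (A2) is equivalent to
\begin{equation}\label{eq:A2}
\sum_{i=1}^m(d^TP_id')^2\leq\norm{d}^2\norm{d'}^2
\quad\text{for all } d,d'\in\R^n.
\end{equation}
For a symmetric matrix $M$ we put $|M|:=(M^2)^{1/2}$ and $M_-:=(|M|-M)/2$. Then
\begin{equation}\label{eq:neg}
\tr M_-=\max\{-\tr(XM) : 0\preceq X\preceq I\}.
\end{equation}
For a family $A=(A_1,\dots,A_m)$ of positive semidefinite matrices we define
\[
\kappa(A):=\max_{\norm{d}=1}\Big(\sum_i(d^TA_id)^2\Big)^{1/2}
=\max_{\lambda\geq0,\ \norm{\lambda}=1}\Big\|\sum_i\lambda_iA_i\Big\|,
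\qquad
\theta(A):=\Big\|\sum_iA_i\Big\|.
\]

\subsection{Optimality condition}
Although the feasible sets are nonconvex, the solutions are described by the KKT
conditions.

\begin{lemma}\label{le:kkt}
Let $g\in\G(m,r)$ and let $(a,b,x^0)$ be admissible for \eqref{eq:P} or for
\textup{(P$_=$)}. Then the problem has a KKT pair $(x^*,\lambda^*)$ with
$\norm{\lambda^*}\leq\norm{x^*-a}\leq1/8$. For any KKT pair with
$\norm{\lambda^*}\leq1/8$, the point $x^*$ is the unique global solution, and
\begin{equation}\label{eq:lagr}
f(x)+(\lambda^*)^T(g(x)-b)=f^*+\tfrac12(x-x^*)^TH(x-x^*)
\quad\text{for all } x,
\end{equation}
where $f^*:=f(x^*)$ and $H:=I+P(\lambda^*)$.
\end{lemma}

\begin{proof}
A solution $x^*$ exists and satisfies $\norm{x^*-a}\leq\norm{x^0-a}$. By (A3) it
has a multiplier $\lambda^*$, and
$\norm{\lambda^*}\leq\norm{J(x^*)^T\lambda^*}=\norm{x^*-a}$. For any KKT pair,
\eqref{eq:lagr} is the Taylor expansion of the Lagrangian. If
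$\norm{\lambda^*}\leq1/8$, then $H\succ0$ by (A2), so $f(x)>f^*$ for every
feasible $x\neq x^*$.
\end{proof}

Section~\ref{sec:examples} constructs the hard constraints, and
Section~\ref{sec:alg} states the algorithms. The upper bounds are proved in
Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.
Section~\ref{sec:beyond} treats general inner approximations and varying
decompositions.

\section{Motivating examples}\label{sec:examples}
All our examples have the \emph{graph form}
\begin{equation}\label{eq:graph}
g(y,s)=h(y)-s,\qquad h_i(y)=\tfrac12y^TQ_iy,\qquad
\norm{Q(\lambda)}\leq\norm{\lambda}\ \text{ for all }\lambda\in\R^m,
\end{equation}
where $x=(y,s)$, $s\in\R^m$ and $Q(\lambda):=\sum_i\lambda_iQ_i$. Such a map
satisfies (A2). It satisfies (A3) because
$J(x)^T\lambda=(Q(\lambda)y,-\lambda)$.

\subsection{A bilinear system with one input}\label{ex:one}
Let $y=(w,z)\in\R\times\R^m$ and $h_i(y):=wz_i$. Then
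$\norm{Q(\lambda)}=\norm{\lambda}$, so $g\in\G(m,2)$. The equation $g=b$ is one
step $s=wz-b$ of a bilinear system with state $z$ and input $w$. Each $\tau>0$
gives a decomposition
\[
wz_i=\tfrac14(\tau w+z_i/\tau)^2-\tfrac14(\tau w-z_i/\tau)^2,
\]
and $\tau=1$ is the spectral one.

This example suggests where the exponent $1/4$ comes from. If the concave parts
are weighted by multipliers $\lambda\geq0$, their total curvature is of order
$\tau^2\norm{\lambda}_1$ in $w$ and $\tau^{-2}\norm{\lambda}_\infty$ in $z$. For
$\norm{\lambda}=1$ these numbers can be as large as $\tau^2\sqrt m$ and
$\tau^{-2}$. The choice $\tau=1$ gives $\sqrt m$, and the balanced choice
$\tau=m^{-1/8}$ gives $m^{1/4}$.

\subsection{A bilinear system with several inputs}\label{ex:many}
For higher rank we need matrices that satisfy (A2) and have many negative
eigenvalues on every subspace that is not too small. We obtain them from the
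usual combination of nets and concentration \cite{Vershynin}. We use the
following fact \cite[Theorem~5.6]{BLM}: an $L$-Lipschitz function of independent
standard Gaussian variables falls below its mean by $t$ or more with probability
at most $\exp(-t^2/(2L^2))$. Put $j_0(p):=\lceil1600\log(3p)\rceil$.

\begin{lemma}\label{le:random}
There is an absolute constant $p_0$ such that, for every $p\geq p_0$, we have
$j_0(p)\leq p$ and there are symmetric $p\times p$ matrices $B_1,\dots,B_p$ with
the following properties:
\begin{itemize}
\item[(i)] $B(\lambda):=\sum_i\lambda_iB_i$ satisfies
$\norm{B(\lambda)}\leq\norm{\lambda}$ for all $\lambda\in\R^p$;
\item[(ii)] $\sum_i\tr(Y^TB_iY)_-\geq\sqrt p\,j^{3/2}/400$ whenever
$j_0(p)\leq j\leq p$, $Y\in\R^{p\times j}$ and $Y^TY=I$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $N_1,\dots,N_p$ be $p\times p$ matrices with independent standard Gaussian
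entries, and put $G_i:=(N_i+N_i^T)/2$. For unit vectors $\lambda,d,d'$, the
variable $\sum_i\lambda_id^TN_id'$ is standard Gaussian. The unit sphere has a
$1/6$-net with at most $13^p$ points, and the norm of a trilinear form is at most
twice its largest absolute value on triples from this net. Hence, with
probability at least $1-2\cdot13^{3p}e^{-25p/2}$,
\begin{equation}\label{eq:Gnorm}
\Big\|\sum_i\lambda_iG_i\Big\|\leq10\sqrt p\,\norm{\lambda}
\quad\text{for all }\lambda.
\end{equation}

Fix $Y$ and put $\Psi(Y):=\sum_i\tr(Y^TG_iY)_-$. The matrix $N:=Y^TN_iY$ is a
standard Gaussian $j\times j$ matrix. Its symmetric part $G$ satisfies
$\E\tr G^2\geq j^2/2$. By the triangle inequality for the Schatten $4$-norm,
\[
\E\tr G^4\leq\E\tr(N^TN)^2=j^2(2j+1)\leq3j^3.
\]
H\"older's inequality gives
$\E\tr|G|\geq(\E\tr G^2)^{3/2}(\E\tr G^4)^{-1/2}\geq j^{3/2}/5$. Since $G$ and
$-G$ have the same law, $\E\Psi(Y)\geq pj^{3/2}/10$. By \eqref{eq:neg},
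$\Psi(Y)$ is a $\sqrt{pj}$-Lipschitz function of the entries of
$N_1,\dots,N_p$. Thus $\Psi(Y)\geq pj^{3/2}/20$, except with probability at most
$\exp(-pj^2/800)$.

By comparison of volumes, the set of all $Y$ with $j$ orthonormal columns
contains a $1/p$-net for the spectral norm with at most $(3p)^{pj}$ points. For
$j\geq j_0(p)$, the bound on $\Psi$ fails somewhere on this net with probability
at most $\exp(-pj^2/1600)\leq e^{-p}$. For large $p$ we can therefore fix an
outcome for which \eqref{eq:Gnorm} holds and the bound holds on all these nets.
If $\norm{Y-Y'}\leq1/p$, then \eqref{eq:neg} and \eqref{eq:Gnorm} give
\[
|\Psi(Y)-\Psi(Y')|\leq pj\cdot20/\sqrt p\leq pj^{3/2}/40,
\]
because $p\geq j\geq1600$. So $\Psi(Y)\geq pj^{3/2}/40$ for every $Y$, and we
take $B_i:=G_i/(10\sqrt p)$.
\end{proof}

We now define a map $g_{m,r}\in\G(m,r)$. If
$\min\{m,\lfloor r/2\rfloor\}\geq p_0$, let $p$ be this minimum and take
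$B_1,\dots,B_p$ from Lemma~\ref{le:random}. Otherwise let $p:=1$ and $B_1:=1$.
Put $l:=\lfloor m/p\rfloor$. In both cases $pl\geq m/2$ and
$p\geq\min\{m,r\}/(3p_0)$. Together with Lemma~\ref{le:random}(ii) for $Y=I$,
this gives
\begin{equation}\label{eq:pl}
p\sqrt l\geq K/\sqrt{6p_0},\qquad \sum_{j=1}^p\tr|B_j|\geq p^2/400.
\end{equation}
Let $y=(w,z_1,\dots,z_l)$ with all blocks in $\R^p$. The first $pl$ components
of $h$ are
\begin{equation}\label{eq:hard}
h_{\nu j}(y):=w^TB_jz_\nu,\qquad \nu=1,\dots,l,\quad j=1,\dots,p,
\end{equation}
and the other $m-pl$ components are zero. Each Hessian has rank at most
$2p\leq r$. Writing $\lambda_\nu:=(\lambda_{\nu1},\dots,\lambda_{\nu p})$, we have
$\norm{Q(\lambda)}^2=\norm{\sum_\nu B(\lambda_\nu)^2}\leq\norm{\lambda}^2$. Hence
$g_{m,r}(y,s):=h(y)-s$ belongs to $\G(m,r)$. For $r=2$ it is the map of
Section~\ref{ex:one}.

The next lemma says that convex majorants of the components of $h$ cannot all be
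small. It makes no smoothness or homogeneity assumption.

\begin{lemma}\label{le:majorant}
Let $h$ be given by \eqref{eq:hard} and let $q\in\{1,2\}$. Let
$\psi_1,\dots,\psi_m$ be finite convex functions on an open ball centred at $0$.
Suppose that $\psi\geq h$ on this ball, or that $\psi\geq-h$ on this ball. If
$\norm{[\psi(y)]_+}_q\leq M\norm{y}^2$ on the ball, then $M\geq cK^{1/q}$.
\end{lemma}

\begin{proof}
Replacing $w$ by $-w$ changes the sign of $h$, so we may assume $\psi\geq h$. For
$\omega\in\R^p$, let $\omega^{(0)}$ be the vector $y$ with $w=\omega$ and all
other blocks zero. Let $\omega^{(\nu)}$ be the vector with $z_\nu=\omega$ and all
other blocks zero. Choose orthogonal matrices $O_j$ with $B_jO_j=|B_j|$.

Let $\omega$ be uniformly distributed on the unit sphere of $\R^p$, and let
$\tau,\sigma>0$ be small. We evaluate $h_{\nu j}\leq\psi_{\nu j}$ at the midpoint
of $\tau\omega^{(0)}$ and $\sigma(O_j\omega)^{(\nu)}$. By convexity,
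\[
\tfrac12\tau\sigma\,\omega^T|B_j|\omega
\leq\psi_{\nu j}(\tau\omega^{(0)})+\psi_{\nu j}(\sigma(O_j\omega)^{(\nu)}).
\]
Take expectations, use that $O_j\omega$ has the same law as $\omega$, and sum
over $\nu$ and $j$. By \eqref{eq:pl} and H\"older's inequality,
\begin{align*}
\frac{\tau\sigma lp}{800}
&\leq\E\sum_{\nu,j}\psi_{\nu j}(\tau\omega^{(0)})
+\sum_\nu\E\sum_j\psi_{\nu j}(\sigma\omega^{(\nu)})\\
&\leq M\big[(lp)^{1-1/q}\tau^2+l\,p^{1-1/q}\sigma^2\big].
\end{align*}
Choose the ratio $\tau/\sigma$ so that the two terms in the bracket are equal.
The bracket is then $2\tau\sigma p^{1-1/q}l^{1-1/(2q)}$. Hence
$M\geq(p\sqrt l)^{1/q}/1600$, and \eqref{eq:pl} completes the proof.
\end{proof}

\section{Sequential convex programming algorithms with DC constraints}
\label{sec:alg}
A \emph{DC decomposition} of $g$ is a representation $g=u-v$ in which all
components $u_i,v_i:\R^n\to\R$ are convex. For (P$_=$) we allow, as in
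\cite[Section~2.1]{QD}, a second and unrelated decomposition
$-g=\tilde u-\tilde v$, and the word decomposition then refers to the pair.
Given $x^k$, choose $\xi_i\in\partial v_i(x^k)$ and
$\tilde\xi_i\in\partial\tilde v_i(x^k)$ by any rule, and put
\[
\hat g^k_i(x):=u_i(x)-v_i(x^k)-\xi_i^T(x-x^k),\qquad
\check g^k_i(x):=\tilde u_i(x)-\tilde v_i(x^k)-\tilde\xi_i^T(x-x^k).
\]
These convex functions majorize $g_i$ and $-g_i$, respectively, with equality at
$x^k$. The two algorithms of \cite{QD} take the following form.

\begin{algorithm}[SCP with DC constraints, for \eqref{eq:P}]\label{alg:1}
For $k=0,1,\dots$, compute
\[
x^{k+1}:=\argmin\{f(x):\hat g^k(x)\leq b\}.
\]
\end{algorithm}

\begin{algorithm}[Relaxed SCP with DC constraints, for (P$_=$)]\label{alg:2}
Fix $\mu\geq1/8$. For $k=0,1,\dots$, compute
\[
x^{k+1}:=\argmin_x\ f(x)+\mu\norm{[\hat g^k(x)-b]_+}_1
+\mu\norm{[\check g^k(x)+b]_+}_1.
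\]
\end{algorithm}

In Algorithm~\ref{alg:2} we have eliminated the slack variables. With slack
variables the subproblem satisfies Slater's condition. It therefore has
multipliers $\alpha,\beta\in[0,\mu]^m$ for the constraints that involve
$\hat g^k$ and $\check g^k$, and a slack vanishes if its multiplier is less than
$\mu$. In Algorithm~\ref{alg:1} we denote a multiplier, when there is one, by
$\alpha\geq0$, and we put $\beta:=0$. In both cases we write
$\lambda:=\alpha-\beta$.

Let $\phi:=f$ for Algorithm~\ref{alg:1}, whose iterates are feasible, and
$\phi:=f+\mu\norm{g-b}_1$ for Algorithm~\ref{alg:2}. By \eqref{eq:lagr}, the
condition $\mu\geq1/8$ makes this penalty exact for all admissible triples. The
majorization property then gives
\begin{equation}\label{eq:descent}
f^*\leq\phi(x^{k+1})\leq\phi(x^k)\leq f(x^0)\leq1/128,
\qquad\text{and hence}\qquad\norm{x^k-a}\leq1/8.
\end{equation}
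For given $g$, decomposition and subgradient rule, we define the worst-case error
\[
R_k:=\sup\Big\{\frac{\phi(x^k)-f^*}{\phi(x^0)-f^*}\ :\
(a,b,x^0)\text{ admissible},\ x^0\neq x^*\Big\}.
\]
We write $R_k^{(1)}$ and $R_k^{(2)}$ to distinguish the two algorithms.

For comparison, we record two methods whose rates do not depend on $m$ and $r$.
The arguments are standard.

\begin{proposition}\label{pr:fast}
Let $g\in\G(m,r)$ and let $(a,b,x^0)$ be admissible for \eqref{eq:P} or for
\textup{(P$_=$)}.
\begin{itemize}
\item[(i)] If $x^{k+1}$ solves the problem with $g$ replaced by its linearization
at $x^k$, then $\norm{x^{k+1}-x^*}\leq\frac13\norm{x^k-x^*}$ for all $k$.
\item[(ii)] Let $\varphi:=f+\frac14\norm{[g-b]_+}$ for \eqref{eq:P} and
$\varphi:=f+\frac14\norm{g-b}$ for \textup{(P$_=$)}. Then DCA for $\varphi$ with
concave part $-\frac18\norm{x}^2$ satisfies
$\norm{x^{k+1}-x^*}\leq\frac14\norm{x^k-x^*}$ for all $k$.
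\end{itemize}
\end{proposition}

\begin{proof}
(i) Put $\rho:=\norm{x^k-x^*}$. By Lemma~\ref{le:kkt} and induction we may assume
$\rho\leq1/4$. Let $e:=x^{k+1}-x^*$ and $J:=J(x^k)$. The subproblem is feasible
by (A3); let $\lambda$ be its multiplier. Subtracting the two stationarity
conditions gives
\[
e+J^T(\lambda-\lambda^*)+P(\lambda^*)(x^k-x^*)=0,
\]
so $\norm{\lambda-\lambda^*}\leq\norm e+\rho/8$. The constraint residuals of the
two problems at their solutions differ by $Je-\zeta$, where
$\norm{\zeta}\leq\rho^2/2$ by \eqref{eq:A2}. Complementarity gives
$(\lambda-\lambda^*)^T(Je-\zeta)\geq0$. Multiplying the displayed equation by
$e^T$, we obtain
\[
\norm e^2\leq(\norm e+\rho/8)\rho^2/2+\norm e\rho/8\leq\norm e\rho/4+\rho^2/64,
\]
which implies $\norm e\leq\rho/3$.

(ii) The penalty term is a maximum of functions $\lambda^T(g-b)$ with
$\norm\lambda\leq1/4$. Hence $\varphi$ is strongly convex with parameter $3/4$,
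and its minimizer is $x^*$ by \eqref{eq:lagr}. The DCA step satisfies
$\frac14(x^k-x^{k+1})\in\partial\varphi(x^{k+1})$. Strong monotonicity gives
$\frac14(x^k-x^{k+1})^Te\geq\frac34\norm e^2$, that is,
$\norm e^2\leq\frac14(x^k-x^*)^Te$.
\end{proof}

\section{Linear convergence with a decomposition of optimal order}
\label{sec:upper}
Let $A=(A_1,\dots,A_m)$ be symmetric matrices with $A_i\succeq P_i$ and
$A_i\succeq-P_i$, which we abbreviate as $A_i\succeq\pm P_i$. Put
$U_i:=(A_i+P_i)/2$ and $V_i:=(A_i-P_i)/2$. The \emph{decomposition generated by
$A$} is
\[
v_i(x):=\tfrac12x^TV_ix,\qquad u_i:=g_i+v_i,\qquad(\tilde u,\tilde v):=(v,u).
\]
The Hessian of $u_i$ is $U_i$. The spectral decomposition is generated by
$A_i=|P_i|$. We first bound the rate in terms of $A$, from the first iteration
on.

\begin{lemma}\label{le:upper}
Let $g\in\G(m,r)$, let $(a,b,x^0)$ be admissible, and use the decomposition
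generated by $A$. Put $\gamma:=\kappa(A)$ for Algorithm~\ref{alg:1} and
$\gamma:=2\mu\theta(A)$ for Algorithm~\ref{alg:2}. Then, for all $k\geq0$,
\[
\phi(x^k)-\phi(x^{k+1})\geq\frac{\phi(x^k)-f^*}{1+\gamma}.
\]
\end{lemma}

\begin{proof}
In Algorithm~\ref{alg:1} we have $\hat g^k(x^k)\leq b$, and the Jacobian of
$\hat g^k$ at $x^k$ is surjective by (A3). So Slater's condition holds, and
multipliers exist for both algorithms. Put
\[
L:=f+\lambda^T(g-b),\qquad E:=\sum_i(\alpha_iV_i+\beta_iU_i),\qquad
F:=\sum_i(\alpha_iU_i+\beta_iV_i).
\]
The Lagrangian of the subproblem is
$\ell(x):=L(x)+\frac12(x-x^k)^TE(x-x^k)$, and its Hessian is $I+F$. It is
minimized at $x^{k+1}$, where it equals the optimal value of the subproblem.
Therefore
\[
\phi(x^{k+1})\leq\ell(x^{k+1}),\qquad\ell(x^k)=L(x^k)\leq\phi(x^k),\qquad
L(x^*)\leq f^*.
\]
For both algorithms, $E$ and $F$ are positive semidefinite with norm at most
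$\gamma\max\{\norm\lambda,1/2\}$.

Suppose first that $\norm\lambda\leq1/2$. Then $L$ is strongly convex with
parameter $1/2$. Put $t:=1/(1+\gamma)$ and $\rho:=\norm{x^k-x^*}$. Evaluating
$\ell$ at $x^k+t(x^*-x^k)$ gives
\[
\phi(x^{k+1})\leq(1-t)\phi(x^k)+tf^*-\tfrac14t(1-t)\rho^2+\tfrac14\gamma t^2\rho^2
=(1-t)\phi(x^k)+tf^*,
\]
as required.

Suppose now that $\norm\lambda>1/2$. Put $d:=x^{k+1}-x^k$ and
$\Delta:=\phi(x^k)-\phi(x^{k+1})$. Then
$\Delta\geq\ell(x^k)-\ell(x^{k+1})\geq\frac12d^TFd$. The equation
$\nabla\ell(x^{k+1})=0$ reads
\[
x^{k+1}-a+J(x^k)^T\lambda+Fd=0.
\]
By (A3) and \eqref{eq:descent},
$\norm{Fd}\geq\norm\lambda-1/8\geq\frac34\norm\lambda$. On the other hand,
$\norm{Fd}^2\leq\norm F\,d^TFd\leq2\gamma\norm\lambda\Delta$. Hence
$\gamma\Delta\geq9/64$, which exceeds $\phi(x^k)-f^*$ by \eqref{eq:descent}.
\end{proof}

To choose $A$, we solve the semidefinite program
\begin{equation}\label{eq:sdp}
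\left\{\begin{array}{cl}
\displaystyle\min_{t,\,S_1,\dots,S_m} & t\\
\textrm{s.t.} & \sum_iS_i\preceq tI,\\
& S_i\succeq\pm P_i,\quad i=1,\dots,m.
\end{array}\right.\tag{SDP}
\end{equation}
It has a solution, since its feasible points satisfy $0\preceq S_i\preceq tI$.
This program minimizes $\theta$. The next lemma shows that the matrix square
roots of a solution give a family with small $\kappa$.

\begin{lemma}\label{le:sdp}
Let $g\in\G(m,r)$ and let $S=(S_1,\dots,S_m)$ solve \eqref{eq:sdp}. Then
$\theta(S)\leq K$. The family $S^{1/2}:=(S_1^{1/2},\dots,S_m^{1/2})$ satisfies
$S_i^{1/2}\succeq\pm P_i$ and $\kappa(S^{1/2})\leq\sqrt K$.
\end{lemma}

\begin{proof}
Since $\norm{P_i}\leq1$, the choice $S_i=I$ is feasible, so $\theta(S)\leq m$. To
prove $\theta(S)\leq\sqrt{mr}$, let $\mathcal S$ be the set of all sums
$\sum_iA_i$ with $A_i\succeq\pm P_i$. It is a closed convex set of positive
semidefinite matrices, and it is stable under adding positive semidefinite
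matrices. Suppose that $\sqrt{mr}\,I\notin\mathcal S$. Then there is a symmetric
$X$ with
\begin{equation}\label{eq:sep}
\inf_{\Sigma\in\mathcal S}\tr(X\Sigma)>\sqrt{mr}\,\tr X.
\end{equation}
The stability property forces $X\succeq0$. After adding a small multiple of $I$
and rescaling, we may assume that $X\succ0$ and $\tr X=1$.

Put $M_i:=X^{1/2}P_iX^{1/2}$ and $A_i:=X^{-1/2}|M_i|X^{-1/2}$, so that
$A_i\succeq\pm P_i$. Let $d_j$ be orthonormal eigenvectors of $X$ with
eigenvalues $\chi_j$. By \eqref{eq:A2},
\[
\sum_i\norm{M_i}_F^2=\sum_{j,j'}\chi_j\chi_{j'}\sum_i(d_j^TP_id_{j'})^2\leq1.
\]
Since $\rank M_i\leq r$, it follows that
\[
\sum_i\tr(XA_i)=\sum_i\tr|M_i|\leq\sqrt r\sum_i\norm{M_i}_F\leq\sqrt{mr}.
\]
This contradicts \eqref{eq:sep}. Hence $\theta(S)\leq K$.

Next, fix $i$ and put $\Sigma:=S_i+\delta I$ with $\delta>0$. The square of the
symmetric matrix $\Sigma^{-1/4}P_i\Sigma^{-1/4}$ is similar to
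$(\Sigma^{-1/2}P_i\Sigma^{-1/2})P_i$, and both factors of this product have norm
at most $1$. So $\norm{\Sigma^{-1/4}P_i\Sigma^{-1/4}}\leq1$, which means
$\Sigma^{1/2}\succeq\pm P_i$. Letting $\delta\to0$ gives
$S_i^{1/2}\succeq\pm P_i$. Finally, for a unit vector $d$, the Cauchy--Schwarz
inequality gives $\sum_i(d^TS_i^{1/2}d)^2\leq\sum_id^TS_id\leq K$.
\end{proof}

\begin{remark}
The optimal value of \eqref{eq:sdp} is familiar in operator theory as the
decomposable, or completely bounded, norm of $\lambda\mapsto P(\lambda)$ on
$\ell_\infty^m$; see \cite{Paulsen}. Tselishchev \cite{Tsel} compares this norm
with the operator norm on $\ell^m_\infty$ when the images of the coordinate
vectors have low rank. Our normalization (A2) is Euclidean instead. The
square-root step is an interpolation inequality of Heinz type.
\end{remark}

\begin{theorem}\label{th:upper}
Let $g\in\G(m,r)$ and let $S$ solve \eqref{eq:sdp}. Use the decomposition
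generated by $S^{1/2}$ in Algorithm~\ref{alg:1} and the one generated by $S$ in
Algorithm~\ref{alg:2}. Then, for all $k\geq0$,
\[
R_k^{(1)}\leq\exp\Big(-\frac{k}{2\sqrt K}\Big),\qquad
R_k^{(2)}\leq\exp\Big(-\frac{k}{10\mu K}\Big).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{le:upper} gives $R_k\leq\exp(-k/(1+\gamma))$. By Lemma~\ref{le:sdp},
$1+\gamma\leq2\sqrt K$ for Algorithm~\ref{alg:1}, and
$1+\gamma\leq1+2\mu K\leq10\mu K$ for Algorithm~\ref{alg:2}.
\end{proof}

\section{Lower bounds for arbitrary DC decompositions}\label{sec:lower}
To handle nonsmooth decompositions we use the subgradient form of Alexandrov's
theorem \cite[Theorems~13.2 and 13.51]{RW}. If $v_i:\R^n\to\R$ is convex, then
at almost every $\bar x$ it is differentiable and there is a symmetric matrix
$V_i$ such that
\begin{equation}\label{eq:alex}
\sup_{\xi\in\partial v_i(x)}\norm{\xi-\nabla v_i(\bar x)-V_i(x-\bar x)}
=o(\norm{x-\bar x})\quad\text{as }x\to\bar x.
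\end{equation}
The maps $\partial v_i$ and $\partial u_i=\nabla g_i+\partial v_i$ are monotone,
so $V_i\succeq0$ and $V_i+P_i\succeq0$.

Let $g$ have the graph form \eqref{eq:graph}. For later use we allow iteration
$j$ to have its own decomposition, fixed in advance. This involves only countably
many convex functions. Hence almost every $\bar x=(\bar y,\bar s)$ satisfies
\eqref{eq:alex} for all of them. Fix such a point with $\norm{\bar y}\leq1$, and
let $V_i^j$ and $\tilde V_i^j$ be the matrices that belong to iteration $j$.

The kernel of $\bar J:=J(\bar x)$ is the range of the linear map
$Z\eta:=(\eta,h'(\bar y)\eta)$, and $\norm{h'(\bar y)}\leq1$. Since
$Z^TP_iZ=Q_i$, the matrices $W_i^j:=Z^TV_i^jZ$ satisfy
\begin{equation}\label{eq:W}
W_i^j\succeq0,\qquad W_i^j\succeq-Q_i.
\end{equation}
Choose $\bar\lambda\in\R^m$ with positive entries and
$\norm{\bar\lambda}=1/16$. Put $H:=I+P(\bar\lambda)$ and $\bar H:=Z^THZ$, so that
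$0\prec\bar H\preceq3I$. Define
\[
E_j:=\begin{cases}
\sum_i\bar\lambda_iV_i^j&\text{for Algorithm~\ref{alg:1}},\\[2pt]
\sum_i\big(\mu V_i^j+(\mu-\bar\lambda_i)\tilde V_i^j\big)
&\text{for Algorithm~\ref{alg:2}},
\end{cases}
\]
and
\[
\Gamma_j:=\bar H^{-1/2}Z^TE_jZ\bar H^{-1/2},\qquad
T_j:=(I+\Gamma_j)^{-1}\Gamma_j.
\]
The next lemma shows that the matrices $T_j$ govern the iteration near $\bar x$.
For Algorithm~\ref{alg:1} with one smooth decomposition, this is the known local
rate formula \cite{MBD}. We need it under the sole assumption \eqref{eq:alex}.

\begin{lemma}\label{le:local}
For both algorithms, every subgradient rule and every $k\geq1$,
\[
R_k\geq\norm{T_{k-1}\cdots T_0}^2.
\]
This remains true if the supremum defining $R_k$ is restricted to
$a=\bar x+\bar J^T\bar\lambda$ and $b=g(\bar x)$.
\end{lemma}

\begin{proof}
For these $a$ and $b$, the pair $(\bar x,\bar\lambda)$ is a KKT pair, and
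$\norm{a-\bar x}\leq\sqrt2/16<1/8$. Fix $\eta^0\neq0$ and start from
\[
x^0:=\big(\bar y+t\eta^0,\ h(\bar y+t\eta^0)-b\big).
\]
Then $g(x^0)=b$, the triple is admissible for small $t>0$, and $x^*=\bar x$ by
Lemma~\ref{le:kkt}. All order symbols below refer to $t\to0$ with everything else
fixed. They are uniform over the choice of subgradients.

\emph{Step 1: the errors are almost tangential.} Put $e^j:=x^j-\bar x$ and
$\zeta^j:=g(x^j)-b$. In Algorithm~\ref{alg:1} we have $\zeta^j\leq0$, and in
Algorithm~\ref{alg:2} we have $\mu-\bar\lambda_i\geq\bar\lambda_i$. In both cases
\eqref{eq:lagr} gives
\begin{equation}\label{eq:growth}
\phi(x^j)-f^*\geq\tfrac12(e^j)^THe^j+\big(\min_i\bar\lambda_i\big)\norm{\zeta^j}_1,
\end{equation}
with equality for $j=0$. By \eqref{eq:descent} the left side is $O(t^2)$. Hence
$e^j=O(t)$ and $\zeta^j=O(t^2)$, and therefore $\bar Je^j=O(t^2)$. Writing
$x^j=(y^j,s^j)$ and $\eta^j:=(y^j-\bar y)/t$, we obtain
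\begin{equation}\label{eq:tangent}
e^j=tZ\eta^j+O(t^2),\qquad\eta^j=O(1).
\end{equation}

\emph{Step 2: the multipliers.} Fix $j<k$, and omit the index $j$ from the
decomposition and its matrices. Let $d:=(0,\mathbf 1)$. As $t\to0$, the value
$\hat g^j_i(\bar x+\tau d)$ tends to
$u_i(\bar x+\tau d)-v_i(\bar x)-\tau\nabla v_i(\bar x)^Td$. As a function of
$\tau$, this limit has value $b_i$ and derivative $-1$ at $\tau=0$. Fixing a
small $\tau>0$, we see that the subproblem of Algorithm~\ref{alg:1} satisfies
Slater's condition for small $t$. So multipliers exist for both algorithms.

Stationarity in the subproblem means that
\[
0=x^{j+1}-a+J(x^{j+1})^T\lambda
+\sum_i\alpha_i(\xi_i'-\xi_i)+\sum_i\beta_i(\tilde\xi_i'-\tilde\xi_i)
\]
for some $\xi_i'\in\partial v_i(x^{j+1})$ and
$\tilde\xi_i'\in\partial\tilde v_i(x^{j+1})$. By \eqref{eq:alex} this becomes
\begin{equation}\label{eq:linkkt}
(I+P(\lambda))e^{j+1}+\bar J^T(\lambda-\bar\lambda)
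+\sum_i(\alpha_iV_i+\beta_i\tilde V_i)(e^{j+1}-e^j)
=(\norm\alpha+\norm\beta)\,o(t).
\end{equation}
In Algorithm~\ref{alg:1} we have $\alpha=\lambda$ and $\beta=0$, and in
Algorithm~\ref{alg:2} both $\alpha$ and $\beta$ are bounded. Thus (A3) gives
$\norm{\lambda-\bar\lambda}=(1+\norm\lambda)O(t)$, and so
$\lambda=\bar\lambda+O(t)$.

We claim that the sum in \eqref{eq:linkkt} equals $E_j(e^{j+1}-e^j)+o(t)$. For
Algorithm~\ref{alg:1} this is now clear. For Algorithm~\ref{alg:2}, consider one
index $i$. If $\alpha_i=\mu$, then $\beta_i=\mu-\bar\lambda_i+O(t)$, as required.
If $\alpha_i<\mu$, then also $\beta_i=\alpha_i-\lambda_i<\mu$ for small $t$. Both
slacks then vanish, so
\[
(\hat g_i^j-g_i)(x^{j+1})+(\check g_i^j+g_i)(x^{j+1})\leq0.
\]
The two terms are the linearization errors of $v_i$ and $\tilde v_i$. They are
nonnegative, hence zero. It follows that $\xi_i$ and $\tilde\xi_i$ are
subgradients at $x^{j+1}$ as well as at $x^j$. By \eqref{eq:alex}, both
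$V_i(e^{j+1}-e^j)$ and $\tilde V_i(e^{j+1}-e^j)$ are $o(t)$, so their bounded
coefficients may be changed freely. This proves the claim.

\emph{Step 3: the limiting recursion.} Multiply \eqref{eq:linkkt} by $Z^T/t$, and
use $\bar JZ=0$ and \eqref{eq:tangent}. This gives
\[
\bar H\eta^{j+1}+Z^TE_jZ(\eta^{j+1}-\eta^j)=o(1),
\]
that is, $\bar H^{1/2}\eta^{j+1}=T_j\bar H^{1/2}\eta^j+o(1)$. By
\eqref{eq:growth} and \eqref{eq:tangent},
\begin{equation}\label{eq:ratio}
\frac{\phi(x^k)-f^*}{\phi(x^0)-f^*}\geq\frac{(e^k)^THe^k}{(e^0)^THe^0}
\longrightarrow
\frac{\norm{T_{k-1}\cdots T_0\bar H^{1/2}\eta^0}^2}{\norm{\bar H^{1/2}\eta^0}^2}.
\end{equation}
It remains to maximize over $\eta^0$.
\end{proof}

\begin{corollary}\label{co:local}
Suppose that all iterations use the same decomposition, and that the family
$W=(W_1,\dots,W_m)$ in \eqref{eq:W} is not zero. Then
\[
R_k^{(1)}\geq\exp\Big(-\frac{96k}{\kappa(W)}\Big),\qquad
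R_k^{(2)}\geq\exp\Big(-\frac{6k}{\mu\theta(W)}\Big).
\]
\end{corollary}

\begin{proof}
All $T_j$ are equal to one symmetric matrix of norm $\gamma/(1+\gamma)$, where
$\gamma:=\norm{\Gamma_0}\geq\norm{Z^TE_0Z}/3$. Hence $R_k\geq\exp(-2k/\gamma)$.
For Algorithm~\ref{alg:1}, the supremum of $\norm{Z^TE_0Z}$ over the allowed
$\bar\lambda$ is $\kappa(W)/16$. For Algorithm~\ref{alg:2} we have
$Z^TE_0Z\succeq\mu\sum_iW_i$.
\end{proof}

We can now prove that no decomposition improves the order of the bounds in
Theorem~\ref{th:upper}.

\begin{theorem}\label{th:lower}
Let $m\geq1$ and $r\geq2$. For every DC decomposition of the bilinear map
$g_{m,r}\in\G(m,r)$, every subgradient rule, every $\mu\geq1/8$ and every
$k\geq0$,
\[
R_k^{(1)}\geq\exp\Big(-\frac{Ck}{\sqrt K}\Big),\qquad
R_k^{(2)}\geq\exp\Big(-\frac{Ck}{\mu K}\Big).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:W}, the functions $\psi_i(y):=\frac12y^TW_iy$ are convex and satisfy
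$\psi_i\geq-h_i$. Moreover,
\[
\norm{\psi(y)}_2\leq\tfrac12\kappa(W)\norm y^2,\qquad
\norm{\psi(y)}_1\leq\tfrac12\theta(W)\norm y^2.
\]
Lemma~\ref{le:majorant} gives $\kappa(W)\geq c\sqrt K$ and $\theta(W)\geq cK$.
Now apply Corollary~\ref{co:local}.
\end{proof}

In contrast to the decompositions of Theorem~\ref{th:upper}, the spectral
decomposition gains nothing from low rank in the worst case.

\begin{theorem}\label{th:spectral}
With the spectral decomposition, every $g\in\G(m,r)$ satisfies
\[
R_k^{(1)}\leq\exp\Big(-\frac{k}{2\sqrt m}\Big),\qquad
R_k^{(2)}\leq\exp\Big(-\frac{k}{10\mu m}\Big),
\]
and the map $g_{m,2}$ of Section~\ref{ex:one} satisfies
\[
R_k^{(1)}\geq\exp\Big(-\frac{192k}{\sqrt m}\Big),\qquad
R_k^{(2)}\geq\exp\Big(-\frac{12k}{\mu m}\Big).
\]
\end{theorem}

\begin{proof}
The matrices $A_i=|P_i|$ have norm at most $1$. So $\kappa(A)\leq\sqrt m$ and
$\theta(A)\leq m$, and Lemma~\ref{le:upper} gives the upper bounds. For $g_{m,2}$
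we have $y^TW_iy=\frac12(w-z_i)^2$. Taking $w=1$ and $z=0$ shows that
$\kappa(W)\geq\sqrt m/2$ and $\theta(W)\geq m/2$. Corollary~\ref{co:local} gives
the lower bounds.
\end{proof}

\begin{remark}[The right-hand side]
We vary $b$ only to move the solution to a point where \eqref{eq:alex} holds. If
the decomposition is twice continuously differentiable, we can take $\bar x=0$,
and Theorem~\ref{th:lower} holds with $b=0$ fixed.
\end{remark}

\begin{remark}[Comparison with penalized DCA]
Since $\frac{15}{16}I\preceq H\preceq\frac{17}{16}I$ in \eqref{eq:ratio}, the
lower bounds also hold, up to the factor $15/17$, for the worst case of
$\norm{x^k-x^*}^2/\norm{x^0-x^*}^2$. They can thus be compared directly with
Proposition~\ref{pr:fast}. In \cite[Section~5]{QD} it is argued that keeping the
DC constraints can be less conservative than applying DCA to a standard
decomposition of the $L_1$-penalty. With the Euclidean penalty the comparison is
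reversed on $g_{m,r}$, by a factor that is unbounded in $m$, for every
decomposition of the constraints.
\end{remark}

\section{General inner approximations and varying decompositions}
\label{sec:beyond}

\subsection{Arbitrary convex inner approximations}
By Lemmas~\ref{le:upper} and \ref{le:sdp}, each step of Algorithm~\ref{alg:1} can
be made to achieve a fraction $1/(2\sqrt K)$ of the possible decrease. It does so
by minimizing $f$ over a convex set that depends on $g$, $b$ and the current
point, but not on $a$. No other construction of such a set gives a guarantee of
better order, whether or not it comes from a DC decomposition.

\begin{theorem}\label{th:convex}
Consider \eqref{eq:P} with $g=g_{m,r}$, $b=0$ and $x^0=0$. Let $\mathcal C$ be a
convex set with $0\in\mathcal C\subseteq\{x:g(x)\leq0\}$, and let $\vartheta>0$.
If
\[
f(0)-\inf_{x\in\mathcal C}f(x)\geq\vartheta\,\big(f(0)-f^*\big)
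\quad\text{for every $a$ with }\norm a\leq1/8,
\]
then $\vartheta\leq C/\sqrt K$.
\end{theorem}

\begin{proof}
Fix $\lambda\geq0$ with $\norm\lambda=1/16$, and take $a=(a',-\lambda)$ with
$\norm{a'}\leq1/16$. Then
\[
f(0)-f(y,s)=(a')^Ty-\lambda^Ts-\tfrac12\norm y^2-\tfrac12\norm s^2.
\]
The point $(a',h(a'))$ is feasible, and $\norm{h(a')}\leq\frac12\norm{a'}^2$.
Hence $f(0)-f^*\geq\frac14\norm{a'}^2$. Define
\[
\Phi(y):=\tfrac12\norm y^2+\inf\{\lambda^Ts:(y,s)\in\mathcal C\},
\]
where $\inf\emptyset=+\infty$. This function is convex. Since $s\geq h(y)$ on
$\mathcal C$ and $0\in\mathcal C$, we have $\Phi\geq0$ and $\Phi(0)=0$. Its
conjugate therefore satisfies $\Phi^*(0)=0$. The hypothesis gives
\[
\Phi^*(a')\geq\tfrac14\vartheta\norm{a'}^2\quad\text{for }\norm{a'}\leq1/16.
\]
By convexity along rays, $\Phi^*(a')\geq\vartheta\norm{a'}/64$ for
$\norm{a'}\geq1/16$. These two bounds imply
\[
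\Phi^{**}(y)\leq\norm y^2/\vartheta\quad\text{for }\norm y<\vartheta/64.
\]
A proper convex function agrees with its biconjugate on the interior of the
domain of the latter. So the same bound holds for $\Phi$ on this open ball.

Now put $\psi_i(y):=\inf\{s_i:(y,s)\in\mathcal C\}$. These functions do not
depend on $\lambda$. On the ball they are finite and convex, and they satisfy
$\psi_i\geq h_i$ and
$\lambda^T\psi(y)\leq\Phi(y)\leq\norm y^2/\vartheta$. Maximizing over $\lambda$
gives $\norm{[\psi(y)]_+}\leq16\norm y^2/\vartheta$. Lemma~\ref{le:majorant} with
$q=2$ yields $16/\vartheta\geq c\sqrt K$.
\end{proof}

\subsection{Decompositions that change with the iteration}
A single decomposition may be slow in only a few directions. One could therefore
hope to gain by alternating between decompositions whose slow directions differ.
For constraints of high rank this can fail, because every decomposition is slow
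in most directions.

\begin{theorem}\label{th:schedule}
For every $m\geq p_0$ there is a map $g\in\G(m,m)$ on $\R^{2m}$ with the
following property. Let iteration $j$ use the $j$th member of an arbitrary
sequence of DC decompositions of $g$, fixed in advance. Then, for every
subgradient rule, every $\mu\geq1/8$ and $1\leq k\leq m/(2j_0(m))$,
\[
R_k^{(1)}\geq\exp\Big(-\frac{Ck}{\sqrt m}\Big),\qquad
R_k^{(2)}\geq\exp\Big(-\frac{Ck}{\mu m}\Big).
\]
If the decompositions are twice continuously differentiable, these bounds hold
with the supremum taken over $x^0$ alone, for the fixed data
$a=(0,-\mathbf 1/(16\sqrt m))$ and $b=0$.
\end{theorem}

\begin{proof}
Take the graph form \eqref{eq:graph} with $Q_i:=B_i$, where the $B_i$ come from
Lemma~\ref{le:random} with $p=m$. Write $j_0:=j_0(m)$. We apply
Lemma~\ref{le:local} with $\bar\lambda:=\mathbf 1/(16\sqrt m)$, and with
$\bar x:=0$ in the smooth case. Put $\omega:=1/(16\sqrt m)$ for
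Algorithm~\ref{alg:1} and $\omega:=\mu$ for Algorithm~\ref{alg:2}.

Consider one iteration and omit its index. Let $\sigma_1\leq\dots\leq\sigma_m$ be
the eigenvalues of $\sum_iW_i$. For $\nu\geq j_0$, let the columns of $Y$ be
orthonormal eigenvectors for $\sigma_1,\dots,\sigma_\nu$. By \eqref{eq:W},
\eqref{eq:neg} and Lemma~\ref{le:random}(ii),
\[
\nu\sigma_\nu\geq\sum_i\tr(Y^TW_iY)\geq\sum_i\tr(Y^TB_iY)_-
\geq\sqrt m\,\nu^{3/2}/400.
\]
We have $Z^TEZ\succeq\omega\sum_iW_i$ and $\bar H\preceq3I$. By the
Courant--Fischer theorem, the $\nu$th smallest eigenvalue of $\Gamma$ therefore
satisfies
\[
\gamma_\nu\geq\omega\sqrt{m\nu}/1200\qquad(\nu\geq j_0).
\]
Let $T'$ be obtained from $T$ by replacing its $j_0$ smallest eigenvalues by $1$.
Then $\norm{T'}\leq1$, $\rank(T-T')\leq j_0$, and
\[
-\log\det T'=\sum_{\nu>j_0}\log\Big(1+\frac1{\gamma_\nu}\Big)
\leq\frac{1200}{\omega\sqrt m}\sum_{\nu=1}^m\nu^{-1/2}\leq\frac{2400}{\omega}.
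\]

Now put $\Pi:=T_{k-1}\cdots T_0$ and $\Pi':=T'_{k-1}\cdots T'_0$. A telescoping
sum shows that $\rank(\Pi-\Pi')\leq kj_0\leq m/2$. Hence $\norm\Pi\geq\varsigma$,
where $\varsigma$ is the $(kj_0+1)$st largest singular value of $\Pi'$. All
singular values of $\Pi'$ are at most $1$, and at least $m/2$ of them are at most
$\varsigma$. Therefore
\[
\varsigma^{m/2}\geq\det\Pi'\geq\exp(-2400k/\omega).
\]
Lemma~\ref{le:local} gives $R_k\geq\varsigma^2\geq\exp(-9600k/(\omega m))$, which
proves both bounds.
\end{proof}

In the smooth case, the schedule in Theorem~\ref{th:schedule} may be designed
with full knowledge of the objective, the solution and its multiplier. Only the
starting point is withheld. For Algorithm~\ref{alg:1} the theorem shows that
order $\sqrt m\log(1/\varepsilon)$ iterations are needed whenever
$\exp(-c\sqrt m/\log m)\leq\varepsilon\leq1/2$. This matches the upper bound for
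the fixed spectral decomposition.

\section{Conclusion}
On well-conditioned projection problems with $m$ quadratic inequalities of rank
at most $r$, linearizing only the concave parts costs a factor of order
$(m\min\{m,r\})^{1/4}$ in the worst-case number of iterations, even under the
best fixed decomposition. For the relaxed algorithm with equality constraints and
a fixed penalty parameter, the cost is the square of this factor. When the rank
is small compared with $m$, the spectral decomposition is far from optimal, and
the optimal order is reached by decomposing all constraints together through
\eqref{eq:sdp}.

Our lower bounds do not cover decompositions that are adapted to both the
objective and the current iterate, nor the variant with one penalty parameter per
constraint that is suggested in \cite{QD}. The best order attainable by a
prescribed schedule when $r$ is much smaller than $m$ also remains open.

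\end{document}
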